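# The Cost of Contention for Age of Information in Multi-User Networks under a Resource Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum weighted average *age of information* (AoI) is studied for a source that updates $M$ users over error-prone channels, one user at a time, and may transmit in at most a fraction $\lambda$ of the slots. The known lower bounds decouple the users. They consist of a square-root-law term and a correction of order at most $\lambda$. For weights and error probabilities in a fixed range, the true correction is shown to have order $\lambda\min\{M,(1-\lambda)^{-2}\}$, uniformly in $M$ and $\lambda$, and an explicit lower bound of this order is given. For $\lambda=1$ and large heterogeneous networks satisfying a non-resonance condition, the exact coefficient of the correction is determined by a converse and matching policies. The results are proved for standard automatic repeat request (ARQ) and transferred to fixed redundancy hybrid ARQ (HARQ).

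**Index Terms:** Age of information, ARQ, HARQ, lower bounds, Whittle relaxation, second-order asymptotics.

## I. Introduction

We study a source that keeps $M$ users informed about a time-varying process. In each slot it may send a fresh update to one user, and it learns immediately whether the update arrived. User $j$ has weight $w_j$ and error probability $p_j$, and the long-run fraction of slots used is at most $\lambda$. Let $J^*$ be the smallest achievable weighted average AoI. Ceran, Gündüz and György [1, Theorem 3] proved that

$$J^*\ \ge\ J_0+\frac{\lambda}{2}\min_j\frac{w_jp_j}{1-p_j},\qquad J_0\triangleq\frac1{2\lambda}\Big(\sum_j\sqrt{\frac{w_j}{1-p_j}}\Big)^2+\frac12\sum_jw_j. \tag{1}$$

This sharpens the bound $J_0$ of Kadota et al. [2] for $\lambda=1$, and it remains the closed-form benchmark for perfect feedback in recent work [3]. The bounds of [1], [2] and [4] use the rule of one user per slot only through its time average. They are therefore at most the value $J_{\rm dec}$ of Whittle's relaxation [5], in which several users may be served in the same slot. We will see that $J_{\rm dec}=J_0+O(\lambda)$, so no argument of this kind can improve the order of the correction in (1).

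Asymptotic optimality to first order is studied through fluid limits in [6] and [7]. For error-free channels, round robin within large groups of similar users approaches the square-root law [8]. These results concern the leading term. For finite-horizon restless bandits, [9] shows that a Gaussian control problem can correct the fluid relaxation.

The work closest to ours is the second-order framework of Guo et al. [10] and Wang and Hou [11]. They identify a noise martingale that every policy must divide among the users, and they divide it in fixed proportions by a deficit rule. Their AoI bounds assume an approximate formula for the AoI in terms of the mean and temporal variance of the deliveries. We use the same martingale and a similar rule, but we analyze the AoI itself. The best division of a noise sample then depends on how long ago it occurred.

To our knowledge, neither the order of $J^*-J_0$ nor its coefficient has been determined for heterogeneous networks. The contributions are as follows.

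- An explicit lower bound that accounts for contention is derived for all $M$ and $\lambda$ (Theorem 1). If $\lambda=1$ and $w_j(1-p_j)$ is the same for all users, the minimum in (1) can be replaced by a sum, and the bound becomes an equality (Proposition 1).
- The difference $J^*-J_0$ is determined up to constant factors, uniformly in $M$ and $\lambda$ (Theorem 2). Near $\lambda=1$, the correction in every decoupled bound is too small by a factor of order $M$.
- For $\lambda=1$ and large non-resonant networks, $J^*$ is determined up to $o(M)$ (Theorem 3). Here $J_0$ has order $M^2$.
- The results are transferred to fixed redundancy (FR) HARQ (Proposition 2).

## II. System Model and Problem Formulation

In slot $t$ the source chooses $j_t\in\{0,1,\dots,M\}$, where $0$ means idle. The choice may depend on the past and on private randomness. A transmission to user $j$ succeeds with probability $q_j\triangleq1-p_j>0$, independently of the past. Let $K_t=1$ if slot $t$ carries a successful transmission and $K_t=0$ otherwise, and put $\chi_{j,t}\triangleq\mathbb 1[j_t=j]K_t$.

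The age $\delta_{j,t+1}$ equals $1$ if $\chi_{j,t}=1$, and $\delta_{j,t}+1$ otherwise. As in the derivation of (1), ages are not truncated. For a policy $\pi$ and weights $w_j>0$, let

$$J^\pi\triangleq\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\sum_jw_j\delta_{j,t},\qquad C^\pi\triangleq\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\mathbb 1[j_t\ne0].$$

**Problem 1.** Given $\lambda\in(0,1]$, find $J^*\triangleq\inf\{J^\pi:C^\pi\le\lambda\}$.

We write

$$m_j\triangleq\frac1{q_j},\quad v_j\triangleq\frac{p_j}{q_j},\quad x_j\triangleq\frac1{\sqrt{w_jq_j}},\quad A\triangleq\sum_j\sqrt{\frac{w_j}{q_j}},\quad \rho_j\triangleq\frac{\sqrt{w_j/q_j}}{A},\quad \tau_j\triangleq\frac{Ax_j}{\lambda},$$

and $W\triangleq\sum_jw_j$. Then $J_0=A^2/(2\lambda)+W/2$ and $m_j/\tau_j=\lambda\rho_j$. The number $\tau_j$ is the ideal time between deliveries to user $j$. We call $m_j$ the *work* of such a delivery. The noise

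$$\xi_t\triangleq\sum_jm_j\chi_{j,t}-\mathbb 1[j_t\neq0]$$

is a martingale difference bounded by $m_{\max}$. Its conditional variance is $v_j$ when $j_t=j$.

A network is *bounded* if all pairs $(w_j,p_j)$ lie in a fixed compact subset of $(0,\infty)\times(0,1)$. For bounded networks, $A$ has order $M$ and each $\rho_j$ has order $1/M$. The letter $C$ denotes constants that may depend on this set, but not on $M$ or $\lambda$.

## III. Stationary Schedules and the Backlog Inequality

We first replace policies by stationary processes.

**Definition 1.** A *schedule* is a stationary process $(j_t,K_t)_{t\in\mathbb Z}$ with the following properties: $\Pr(j_0\ne0)=\lambda$; given the past and $j_t$, we have $K_t=1$ with probability $q_{j_t}$, where $q_0=0$; and the cost $J\triangleq\mathbb E\sum_jw_j\delta_{j,0}$ is finite. Here $\delta_{j,t}$ is the time since the last delivery to $j$ before slot $t$.

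**Lemma 1.** $J^*$ is the infimum of $J$ over all schedules.

*Proof.* Take a feasible policy with $J^\pi<\infty$, and average the laws of its first $T$ time shifts. The alphabet is finite, so a subsequence converges to a stationary law. The channel condition consists of linear identities between cylinder probabilities, and so it passes to the limit. Each $\min\{\delta_{j,0},n\}$ depends on finitely many slots, so the limit has cost at most $J^\pi$. Its transmission rate is at most $\lambda$. Independently turning a suitable fraction of the idle slots into transmissions makes the rate exactly $\lambda$ and increases no age.

Conversely, a policy can simulate the past of a schedule and then draw each $j_t$ from its conditional law. The true and simulated ages of a user agree after its first delivery. Before that, the true age is larger by at most its initial value. Hence $J^\pi\le J$ and $C^\pi=\lambda$. ∎

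For a schedule, define

$$\hat{\mathbb E}[F]\triangleq\sum_im_i\,\mathbb E[\chi_{i,0}F].$$

The corresponding measure $\hat{\mathbb P}$ has total mass $\lambda$ and density at most $m_{\max}$. Under $\hat{\mathbb E}$, we write $j$ for the user served in slot $0$, and $I\triangleq\delta_{j,0}$ for the inter-delivery time that ends there.

**Lemma 2.** Every schedule satisfies

$$2(J-J_0)=\hat{\mathbb E}\Big[\frac{(I-\tau_j)^2}{x_j^2}\Big],\qquad \sum_i\big|\hat{\mathbb P}(j=i)-\lambda\rho_i\big|\le\frac{\hat{\mathbb E}|I-\tau_j|}{\tau_{\min}}. \tag{2}$$

*Proof.* Stationarity gives

$$\Pr(\delta_{i,0}=n)=\Pr(\chi_{i,0}=1,\ \delta_{i,0}\ge n). \tag{3}$$

Thus $\mathbb E[\chi_{i,0}\delta_{i,0}]=1$ and $2\mathbb E\delta_{i,0}=1+\mathbb E[\chi_{i,0}\delta_{i,0}^2]$. It follows that $\hat{\mathbb E}[I/x_j]=A$ and $2J=W+\hat{\mathbb E}[I^2/x_j^2]$. Expanding $(I/x_j-A/\lambda)^2$ proves the identity. The inequality follows from $\hat{\mathbb E}[(I-\tau_i)\mathbb 1[j=i]]=\tau_i(\lambda\rho_i-\hat{\mathbb P}(j=i))$. ∎

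Fix integers $k_i\ge0$. Consider a delivery to user $i$ in slot $u$ with inter-delivery time $I$, and put $D\triangleq I-k_i$. We call the delivery *late at $t$* if $u-D\le t<u$, and *early at $t$* if $u\le t<u-D$. By telescoping, the number of late deliveries to $i$ minus the number of early ones is

$$L_{i,t}\triangleq1-\sum_{s=t-k_i+1}^{t}\chi_{i,s}.$$

The *backlog* is $R\triangleq\sum_im_iL_{i,0}$. The next lemma uses the rule of one user per slot. Its first half is a stochastic form of Queyranne's single-machine inequality [12].

**Lemma 3.** Every schedule satisfies $\mathbb E R^2\le\hat{\mathbb E}[D^2-v_jD]$.

*Proof.* Let $R_+$ and $R_-$ be the total work of the deliveries that are late and early at $0$, respectively. Then $R^2\le R_+^2+R_-^2$. By stationarity, the expectation of a sum over these deliveries can be computed by placing the delivery in slot $0$ and summing over the slots at which it is late or early. Write $D_\pm=\max\{\pm D,0\}$.

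Each user has at most one late delivery, and the users who have one are known at the end of slot $0$. Call such a user pending until its next delivery. Let $Z_s$ be the pending work after slot $s\ge 0$, and put $\Phi_s=Z_s^2+\sum_{i\text{ pending}}m_i^2$. A delivery to a pending user $i$ lowers $\Phi_s$ by $2m_iZ_s$. Hence the expected decrease in one slot is at most $2Z_s$. Since $\Phi_s$ is bounded and eventually zero, $\mathbb E\Phi_0\le2\,\mathbb E\sum_{s\ge0}Z_s$. This reads

$$\mathbb ER_+^2+\hat{\mathbb E}[m_jD_+]\le\hat{\mathbb E}[D_+(D_++1)].$$

Next, expand $R_-^2$ and charge each pair of deliveries to its earlier member. Whether a delivery in slot $u\le0$ is early at $0$ is known at the end of slot $u$. The conditional expectation of the work delivered in slots $u+1,\dots,0$ is at most $|u|$. Therefore

$$\mathbb ER_-^2\le\hat{\mathbb E}\sum_{n=0}^{D_--1}(m_j+2n)=\hat{\mathbb E}[D_-^2+v_jD_-].$$

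Adding the two bounds and using $m_j-1=v_j$ proves the lemma. ∎

## IV. AoI with Standard ARQ Protocol

### A. Lower Bound on the Average AoI with Contention

Lemma 3 turns a lower bound on the fluctuation of the backlog into a lower bound on the AoI.

**Theorem 1.** Suppose that $p_j>0$ for all $j$. For every integer $1\le\ell\le\tau_{\min}$ and every $\varepsilon\in(1-\lambda,1]$,

$$J^*\ge J_0+\frac{\min_jw_jq_j}{2}\Big(\Gamma-\frac{\sqrt\lambda\,m_{\max}}2\Big)_+^2,\qquad \Gamma\triangleq\frac{(\varepsilon-1+\lambda)\,\ell}{\sqrt{(1+\varepsilon^2/v_{\min})^\ell-1}}.$$

For $\lambda=1$, letting $\varepsilon\to0$ shows that one may take $\Gamma=\sqrt{v_{\min}\lfloor\tau_{\min}\rfloor}$.

*Proof.* See Appendix A. ∎

When the ideal periods coincide, Lemma 3 gives the exact optimum. For identical users, the optimality of the policy below was proved in [2].

**Proposition 1.** If $\lambda=1$ and $w_jq_j$ does not depend on $j$, then

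$$J^*=J_0+\frac12\sum_j\frac{w_jp_j}{1-p_j}.$$

It is attained by serving the users cyclically, each until success.

*Proof.* All $\tau_j$ equal $\tau=\sum_im_i$, and $\hat{\mathbb E}I=\tau$. Lemma 3 with $k_i=0$ gives $\hat{\mathbb E}I^2\ge\tau^2+\sum_im_iv_i$, so (2) gives the lower bound. Under the cyclic policy, $I$ is a sum of independent geometric variables, with mean $\tau$ and variance $\sum_im_iv_i$. Thus equality holds. ∎

### B. Order of the Correction under a Resource Constraint

**Theorem 2.** For bounded networks, all $M\ge1$ and all $\lambda\in(0,1]$,

$$\frac{\lambda}{C}\min\Big\{M,\frac1{(1-\lambda)^2}\Big\}\ \le\ J^*-J_0\ \le\ C\lambda\min\Big\{M,\frac1{(1-\lambda)^2}\Big\},$$

whereas $J_{\rm dec}-J_0\le C\lambda$.

*Proof.* See Appendix B. ∎

The proof shows that Theorem 1 has the correct order once $\min\{M,(1-\lambda)^{-2}\}$ exceeds a constant. Below that constant, (1) has the correct order. The larger of the two bounds is therefore order-optimal for all $M$ and $\lambda$.

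### C. Exact Coefficient for Large Networks

Let $\nu$ be a probability measure with compact support in $(0,\infty)$. Call a measurable family $g_x(s)$ *admissible* if $g_x(s)=0$ for $s<0$ and $\int g_x(s)\,d\nu(x)=1$ for $s\ge0$. Define

$$\mathcal P(g)\triangleq\int\frac1{x^2}\int_0^\infty\big(g_x(s)-g_x(s-x)\big)^2ds\,d\nu(x),\qquad \kappa(\nu)\triangleq\inf_{g\text{ admissible}}\mathcal P(g). \tag{4}$$

In the policies below, $g_x(s)$ is the shift in the timetable of the users with period $Ax$ caused by one unit of noise that occurred $As$ slots earlier.

**Theorem 3.** Let $\lambda=1$, and consider a sequence of bounded networks with $M\to\infty$. Suppose that the distribution giving mass $\rho_j$ to $(x_j,v_j)$ converges weakly to $\mu$. Let $\nu$ be the first marginal of $\mu$, and let $\sigma^2\triangleq\int v\,d\mu$. Assume that two independent samples $(x,v)$ and $(x',v')$ from $\mu$ satisfy

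$$\Pr\big(x/x'\in\mathbb Q\ \text{ and }\ v\ne v'\big)=0. \tag{5}$$

Then

$$J^*=\frac{A^2}2+\frac W2+\frac{\sigma^2\kappa(\nu)}2\,A+o(M).$$

*Proof.* Appendix C contains two auxiliary lemmas, Appendix D the converse, and Appendix E the policies. ∎

The non-resonance condition (5) holds in each of the following cases:

- the error probabilities are equal and the weights are arbitrary;
- $\nu$ has no atoms;
- there are finitely many classes of users, with parameters outside a set of Lebesgue measure zero.

With $x_{\min}$ the least point of the support of $\nu$, we have

$$\frac{x_{\min}}{\int x^2d\nu}\le\kappa(\nu)\le\frac1{\int x\,d\nu}.$$

The left inequality is Cauchy–Schwarz on $0\le s<x_{\min}$. The right one comes from the constant choice $g_x=x/\int x\,d\nu$. It is also the coefficient that the approximation in [11] gives at delivery rates $1/\tau_j$.

The right inequality can be strict. Let $\nu$ have masses $1-\beta^2$ at $x=1$ and $\beta^2$ at $x=2$, with $0<\beta<1$. Up to scaling, this describes equal error probabilities and weights in the ratio $4:1$. Problem (4) separates over $s$ modulo $1$. With $z_n=\beta^2(g_2(s+n)-g_2(s+n-1))$, it becomes the minimization of

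$$\sum_{n\ge0}\Big[c_1\big(\mathbb 1[n=0]-z_n\big)^2+c_2(z_n+z_{n-1})^2\Big],\qquad z_{-1}=0,\quad c_1=\frac1{1-\beta^2},\quad c_2=\frac1{4\beta^2}.$$

The terms with $n\ge1$ have minimum $Pz_0^2$, where $P=\min_z[(c_1+P)z^2+c_2(z+1)^2]$. Hence $P=1/(2\beta(1+\beta))$. Minimizing over $z_0$ gives

$$\kappa(\nu)=\frac{1+3\beta}{(1+\beta)^3}<\frac1{1+\beta^2}=\frac1{\int x\,d\nu}.$$

## V. AoI with Fixed Redundancy HARQ Protocol

Under FR HARQ, a transmission occupies $n_s$ consecutive slots and fails with probability $p_j^{FR}$. A success resets the age to $n_s$. The source may idle for any number of slots, and $\lambda$ limits the fraction of busy slots. Let $J^*_{FR}$ be the optimum, and let $J^*$ be the ARQ optimum with $p_j=p_j^{FR}$.

**Proposition 2.** We have

$$-\frac{n_s\lambda}8\max_jw_jq_j\ \le\ J^*_{FR}-n_s\Big(J^*-\frac W2\Big)-\Big(n_s-\frac12\Big)W\ \le\ 0.$$

*Proof.* An inter-delivery time $I$ contributes $I^2/2+(n_s-\frac12)I$ to the sum of the ages. Running an ARQ policy on blocks of $n_s$ slots therefore gives the upper bound.

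For the lower bound, take an FR HARQ policy and draw $U$ uniformly from $\{0,\dots,n_s-1\}$. Map a transmission that starts in slot $s$ to the ARQ slot $\lceil(s+U)/n_s\rceil$. The transmissions stay distinct and in order, and the resulting policy is causal and feasible. Each $I$ becomes an integer with conditional mean $I/n_s$ and variance at most $1/4$. A delivery to $j$ thus incurs an extra expected cost of at most $w_j/8$, which adds at most $\lambda\max_jw_jq_j/8$ per ARQ slot. ∎

The corrections in Theorems 1–3 therefore carry over, multiplied by $n_s$, up to an additive $O(n_s\lambda)$. This improves [1, Theorem 4] in the same way that those theorems improve (1).

## VI. Conclusion

Contention raises the optimal AoI above the square-root law by an amount of order $\lambda\min\{M,(1-\lambda)^{-2}\}$, of which decoupled bounds capture only $O(\lambda)$. At $\lambda=1$, the coefficient is the value of the quadratic problem (4). We have not determined the coefficient for $\lambda<1$, nor for networks that violate (5) and are not covered by Proposition 1. For those cases we obtain the order only.

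## Appendix

### A. Proof of Theorem 1

We use the change-of-measure argument of Chapman and Robbins [13]. Fix a schedule and integers $k_i\in\{\lfloor\tau_i\rfloor,\lceil\tau_i\rceil\}$. Since $k_i\ge\ell$, we can write $R=R_0-S$. Here $R_0$ is known at the end of slot $-\ell$, and $S$ is the work delivered in slots $-\ell+1,\dots,0$. Put

$$\Lambda=\prod_{-\ell<t\le0,\ j_t\ne0}\big(1-\varepsilon\,\xi_t/v_{j_t}\big).$$

This is the likelihood ratio that replaces each $q_i$ by $(1-\varepsilon)q_i$ in these slots. Consequently,

$$\mathbb E[\Lambda R_0]=\mathbb ER_0,\qquad \mathbb E[\Lambda S]\le(1-\varepsilon)\ell,\qquad \mathbb E\Lambda^2\le(1+\varepsilon^2/v_{\min})^\ell.$$

Since $\mathbb ES=\lambda\ell$, we get $\mathbb E[(\Lambda-1)R]\ge(\varepsilon-1+\lambda)\ell$. Cauchy–Schwarz gives $\mathbb ER^2\ge\Gamma^2$.

Now choose each $k_i$ at random with mean $\tau_i$, independently of the schedule, and average Lemma 3. With $d^2=\hat{\mathbb E}(I-\tau_j)^2$, this gives

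$$\Gamma^2\le d^2+\frac\lambda4+\sqrt\lambda\,v_{\max}\,d\le\Big(d+\frac{\sqrt\lambda\,m_{\max}}2\Big)^2.$$

By (2), $2(J-J_0)\ge d^2\min_jw_jq_j$. Lemma 1 completes the proof. ∎

### B. Proof of Theorem 2

*Lower bound.* Put $B=\min\{M,(1-\lambda)^{-2}\}$. Take $\ell=\lfloor c_0B\rfloor$, where the constant $c_0>0$ is small enough that $\ell\le\tau_{\min}$ and $4(1-\lambda)^2\ell\le v_{\min}$. If $B$ exceeds a large constant, then $\varepsilon=\sqrt{v_{\min}/\ell}$ lies in $[2(1-\lambda),1]$, and

$$\Gamma\ge\frac{\sqrt{v_{\min}\ell}}{2\sqrt{e-1}}.$$

Theorem 1 then gives $J^*-J_0\ge B/C$. For smaller $B$, the claim follows from (1).

*The relaxation.* After each success, let user $j$ wait a random integer time with mean $\tau_j-m_j\ge0$ and variance at most $1/4$, and then transmit to it until success. The total transmission rate is $\lambda$. The renewal-reward theorem gives

$$J_{\rm dec}-J_0\le\sum_j\frac{w_j(m_jv_j+1/4)}{2\tau_j}\le C\lambda.$$

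*Upper bound.* Give user $j$ requests with stamps $(n+U_j)\tau_j$, $n\ge0$, where the $U_j$ are independent and uniform on $[0,1]$. We consider two policies that serve the requests in order of their stamps, each until success.

In both policies, the $n$-th delivery to $j$ has mean time $n\tau_j+O(1)$ as $n\to\infty$. For each $\eta>0$, it occurs before $(1-\eta)n\tau_j$ with exponentially small probability. For the first policy this holds because, given the offsets, that time is a sum of independent geometric variables. For the second it follows from the delay bound below. Summing the areas $I(I+1)/2$ therefore gives

$$J^\pi-J_0\le\sum_j\frac{w_jV_j}{2\tau_j} \tag{6}$$

whenever every inter-delivery time of user $j$ satisfies $\mathbb E(I-\tau_j)^2\le V_j$.

The first policy transmits in each slot with probability $\lambda$ and uses the stamps only as an order. A request of user $i$ then takes a geometric time with mean $m_i/\lambda$. Given $U_j$, the numbers of requests of the users $i\ne j$ between two consecutive stamps of $j$ are independent. They have mean $\tau_j/\tau_i$ and variance at most $\tau_j/\tau_i$. Hence $\mathbb EI=\tau_j$ and

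$$\operatorname{Var}I\le\sum_i\frac{\tau_j}{\tau_i}\cdot\frac{2m_i^2}{\lambda^2}=\frac{2\tau_j}\lambda\sum_i\rho_im_i.$$

By (6), $J^*-J_0\le CM/\lambda$.

For the second policy, let $\gamma=1-\lambda>0$. A request with stamp $s$ is released in slot $\lceil s\rceil$, and the source transmits whenever a released request is unfinished. This policy is feasible.

Fix a request of user $j$, condition on $U_j$, and extend all stamps to negative times. Consider the total service time of the requests released in the $n$ slots that end with its release slot. Its mean is within $m_j$ of $\lambda n$. Let $X_n$ be this total minus its mean. Looking back to the start of the busy period shows that the delay of the request is at most

$$m_j+\sup_n(X_n-\gamma n)_+ .$$

The increment $X_{n+h}-X_n$ is a sum of independent centered terms, one per user. Put $r_i=h/\tau_i$, so that $\sum_ir_i\le h$. For $i\ne j$, the second and sixth moments of the term are at most $Cr_i$ and $C(r_i+r_i^3)$. For $i=j$ they are at most $Ch$ and $Ch^3$. Rosenthal's inequality gives $\|X_{n+h}-X_n\|_6\le C\sqrt h$. Decomposing into dyadic blocks,

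$$\Big\|\max_{n\le2^a}|X_n|\Big\|_6\le C\sum_{b=0}^a2^{(a-b)/6}\,2^{b/2}\le C2^{a/2}.$$

Splitting the supremum at the points $2^ln_0$, where $n_0=\lceil\gamma^{-2}\rceil$, yields

$$\mathbb E\sup_n(X_n-\gamma n)_+^2\le Cn_0+C\sum_{l\ge0}\frac{(2^ln_0)^3}{(\gamma2^ln_0)^4}\le\frac C{\gamma^2}.$$

Up to an error of at most $1$, $I-\tau_j$ is the difference of two delays. So (6) gives $J^*-J_0\le C\lambda/(1-\lambda)^2$.

Use the second policy for $\lambda\le1/2$, and the better of the two otherwise. ∎

### C. Two Lemmas for Theorem 3

The first lemma gives the dual of (4). Norms of functions of $s$ are taken in $L^2[0,\infty)$.

**Lemma 4.** For a compactly supported $C^1$ function $\varphi$ on $[0,\infty)$, let $y_x(s)=\sum_{l\ge0}\varphi(s+lx)$. Then

$$\kappa(\nu)=\sup_\varphi\Big\{2\int_0^\infty\varphi-\int x^2\|y_x\|^2d\nu(x)\Big\}. \tag{7}$$

Moreover, $\kappa(\nu)$ is approached by admissible families of the following form. The $x$-axis is divided into finitely many intervals, called cells, with positive $\nu$-mass and $\nu$-null endpoints. On cell $c$ we have $g_x=g_c$, where $g_c-1$ is $C^1$ and compactly supported on $[0,\infty)$.

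*Proof.* Write $\nabla g_x(s)=g_x(s)-g_x(s-x)$. An admissible $g$ of finite cost is locally square integrable. Since $\varphi(s)=y_x(s)-y_x(s+x)$, we have $\int\varphi=\iint y_x\nabla g_x\,ds\,d\nu$. Completing the square shows that the supremum in (7) is at most $\kappa(\nu)$.

Let $\mathcal H=L^2(\nu\otimes ds)$. Let $\kappa'\ge\kappa(\nu)$ be the infimum of $\mathcal P(1+\psi)$ over $\psi\in\mathcal H$ with bounded support and $\int\psi_x\,d\nu=0$. The corresponding functions $\nabla g_x/x$ form an affine subset of $\mathcal H$. Write the point of least norm in its closure as $x\,y^*_x$.

This point is orthogonal to every $\nabla\psi_x/x$. Hence $y^*_x(s)-y^*_x(s+x)$ agrees almost everywhere with a function $\varphi^*(s)\in L^2$ that does not depend on $x$. Orthogonality also gives

$$\kappa'=\int x^2\|y^*_x\|^2d\nu=\int\!\!\int_0^xy^*_x\,ds\,d\nu.$$

The functional $2\int\!\int_0^xy_x\,ds\,d\nu-\int x^2\|y_x\|^2d\nu$ is continuous on $\mathcal H$ and equals $\kappa'$ at $y^*$. It equals the objective in (7) when $y$ is generated by $\varphi$. It therefore suffices to approximate $y^*$ by such $y$.

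The function $e^{-\varepsilon s}\varphi^*(s)$ generates

$$e^{-\varepsilon s}\Big[y^*_x(s)-(e^{\varepsilon x}-1)\sum_{l\ge1}e^{-\varepsilon lx}\,y^*_x(s+lx)\Big].$$

The weights $(e^{\varepsilon x}-1)e^{-\varepsilon lx}$ add up to one, and each tends to zero with $\varepsilon$. Also $\|y_x^*(\cdot+lx)\|\to0$ as $l\to\infty$. By dominated convergence, the expression tends to $y^*$ in $\mathcal H$ as $\varepsilon\to0$.

For fixed $\varepsilon$, the exponential decay allows us to truncate $e^{-\varepsilon s}\varphi^*$. We may then smooth it, because $\varphi\mapsto y$ is bounded on $L^2$ of a bounded interval. This proves (7) and $\kappa'=\kappa(\nu)$.

Finally, $\mathcal P(1+\psi)$ is continuous in $\psi\in\mathcal H$. Approximate $\psi$ by functions that are smooth in $s$ and constant on cells in $x$, and subtract their $\nu$-mean. ∎

From now on we work under the hypotheses of Theorem 3, and we set $k_i=\lceil\tau_i\rceil$. Constants may depend on the fixed function $\varphi$ or $g$.

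A *kernel* is an array $f_{i,n}$, $n\in\mathbb Z$, that vanishes outside $0\le n\le CA$ and satisfies $\sum_n|f_{i,n}-f_{i,n-1}|\le C$ for each user $i$. Put

$$Y_{i,t}=\sum_nf_{i,n}\,\xi_{t-n},\qquad\|f_i\|^2=\sum_nf_{i,n}^2.$$

We have $|Y_{i,t}|\le CA$, $\|f_i\|^2\le CA$ and $\sum_n(f_{i,n+h}-f_{i,n})^2\le C|h|$. By Azuma's inequality and a union bound, every schedule satisfies

$$|Y_{i,t}|\le\sqrt A\log A,\qquad|Y_{i,t}-Y_{i,t'}|\le\sqrt{|t-t'|}\,\log A\qquad\text{for all }i\text{ and }|t|,|t'|\le A^2, \tag{8}$$

except with probability smaller than any power of $1/A$. The same holds under $\hat{\mathbb P}$.

The noise variance depends on the user being served. A policy might therefore try to time the deliveries of some users to follow quiet periods. The second lemma shows that this gains nothing under (5).

**Lemma 5.** If a sequence of schedules satisfies $\hat{\mathbb E}(I-\tau_j)^2\le A^{1.1}$, then for every kernel,

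$$\hat{\mathbb E}\,Y_{j,0}^2=\sigma^2\sum_i\rho_i\|f_i\|^2+o(A).$$

*Proof.* Call an inter-delivery interval of user $i$ *bad* if its length differs from $\tau_i$ by more than $A^{2/3}$. The interval that ends at $0$ is bad with $\hat{\mathbb P}$-probability at most $A^{-1/5}$.

*Step 1: moving to a later delivery.* By stationarity, $\hat{\mathbb P}$ is invariant under moving the origin to the next delivery to the same user. Let $T_l$ be the $l$-th later delivery to $j$. For fixed $l$, we have $|T_l-lk_j|\le l(A^{2/3}+1)$ except with probability $lA^{-1/5}$. Since $Y_{j,T_l}$ has the same law as $Y_{j,0}$, (8) gives

$$\hat{\mathbb E}Y_{j,0}^2=\hat{\mathbb E}Y_{j,T_l}^2=\hat{\mathbb E}Y_{j,lk_j}^2+o(A).$$

For $l$ at least some constant $l_0$, the variable $Y_{j,lk_j}$ involves only slots after $0$. The martingale differences are orthogonal, and $m_i\chi_{i,t}$ has conditional mean $\mathbb 1[j_t=i]$. Therefore

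$$\hat{\mathbb E}Y_{j,lk_j}^2=\hat{\mathbb E}\Big[v_j\|f_j\|^2+\sum_i(v_i-v_j)\,m_i\sum_nf_{j,n}^2\,\chi_{i,lk_j-n}\Big]. \tag{9}$$

*Step 2: discarding irregular users.* Fix $H$ and average (9) over $l_0\le l<l_0+H$. Only slots in a window $[1,C_HA]$ appear. Call a user *regular* if none of its bad intervals meets the window. The expected number of bad intervals that meet the window is at most

$$C\,\hat{\mathbb E}\big[(I+C_HA)\,\mathbb 1[|I-\tau_j|>A^{2/3}]\big]=o(A),$$

under either measure. A user with $b\ge1$ such intervals has at most $b+C_H$ deliveries in the window, after enlarging $C_H$. So the irregular users, and their deliveries in the window, both number $o(A)$ in expectation.

*Step 3: equidistribution.* Let $\Delta_H(\alpha)$ be the supremum, over arcs of $\mathbb R/\mathbb Z$, of the absolute difference between the length of the arc and the fraction of the points $\alpha,2\alpha,\dots,H\alpha$ that it contains. This function is continuous and at most $1$. By Weyl's theorem, it tends to zero as $H\to\infty$ for irrational $\alpha$.

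In the window, the deliveries of a regular user $i$ follow an arithmetic progression of difference $\tau_i$, with errors $O_H(A^{2/3})$. Also $k_j/\tau_i=x_j/x_i+O(1/A)$. Comparing with the progression on slightly shorter and longer intervals gives, uniformly in $h\le CA+1$,

$$\Big|\frac1H\sum_l\sum_{0\le n<h}\chi_{i,lk_j-n}-\frac h{\tau_i}\Big|\le\Delta_H(x_j/x_i)+o(1).$$

The sequence $f_{j,n}^2$ has bounded variation. Summation by parts therefore gives

$$\Big|\frac1H\sum_l\sum_nf_{j,n}^2\,\chi_{i,lk_j-n}-\frac{\|f_j\|^2}{\tau_i}\Big|\le C\Delta_H(x_j/x_i)+o(1),$$

with $C$ independent of $H$.

Insert this in (9), and use $m_i/\tau_i=\rho_i$, $m_i\le CA\rho_i$ and $\sum_i\rho_iv_i\to\sigma^2$. By (2), the law of $j$ is within $o(1)$ of $(\rho_i)$ in total variation. We obtain

$$\limsup_{M\to\infty}\frac1A\Big|\hat{\mathbb E}Y_{j,0}^2-\sigma^2\sum_i\rho_i\|f_i\|^2\Big|\le C\iint|v-v'|\,\Delta_H(x/x')\,d\mu\,d\mu.$$

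By (5) and dominated convergence, the right side tends to zero as $H\to\infty$. ∎

### D. Proof of Theorem 3: Converse

Take schedules with $J\le J^*+1$. By Theorem 2 and (2), $\hat{\mathbb E}D^2\le CA$. Fix $\varphi$ as in Lemma 4, put $\varphi_n=\varphi(n/A)$, and use the kernel

$$f_{i,n}=\sum_{l\ge0}\varphi_{n+lk_i},\qquad n\ge0.$$

Its key property is that $\sum_{u=0}^{k_i-1}f_{i,r+u}=\sum_{n\ge r}\varphi_n$ for $r\ge0$, whatever the user $i$. Also $\mathbb E[\chi_{i,r}\xi_0]=0$ for $r<0$, and $\sum_im_i\chi_{i,r}=1+\xi_r$. Hence

$$-\sum_im_i\mathbb E[L_{i,0}Y_{i,0}]=\sum_{r\ge0}\Big(\sum_{n\ge r}\varphi_n\Big)\mathbb E[(1+\xi_r)\xi_0]=\mathbb E\xi_0^2\sum_n\varphi_n=A\sigma^2\!\int\varphi+o(A). \tag{10}$$

The last step uses $\mathbb E\xi_0^2=\hat{\mathbb E}v_j\to\sigma^2$, which follows from (2).

Clip $Y$ at $\pm\sqrt A\log A$. Since $|L_{i,0}|\le CA$, (8) shows that this changes the left side of (10) by $o(1)$. Now decompose $L_{i,0}$ into late and early deliveries, as in Lemma 3. The sum $\sum_im_i\mathbb E[L_{i,0}Y_{i,0}]$ becomes

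$$\hat{\mathbb E}\Big[\operatorname{sgn}(D)\sum_tY_{j,t}\Big],$$

where $t$ runs over the $|D|$ slots at which the delivery in slot $0$ is late or early. These slots satisfy $|t|\le|D|$.

On the event (8), the clipped variables satisfy $|Y_{j,t}-Y_{j,0}|\le2\sqrt{|t|}\log A$ for every $t$. The complementary event contributes $o(1)$ by Cauchy–Schwarz. Replacing $Y_{j,t}$ by $Y_{j,0}$ thus costs at most

$$2\log A\cdot\hat{\mathbb E}|D|^{3/2}+o(1)=O(A^{3/4}\log A).$$

Removing the clipping, we conclude that $-\hat{\mathbb E}[DY_{j,0}]=A\sigma^2\int\varphi+o(A)$.

Finally, apply (2), and apply Lemma 5 to the kernel $x_if_{i,n}$:

$$\begin{aligned}2(J-J_0)&=\hat{\mathbb E}[D^2/x_j^2]+o(A)\\&\ge-2\hat{\mathbb E}[DY_{j,0}]-\hat{\mathbb E}[x_j^2Y_{j,0}^2]+o(A)\\&=A\sigma^2\Big(2\int\varphi-\int x^2\|y_x\|^2d\nu\Big)+o(A).\end{aligned}$$

Here we used $\|f_i\|^2=A\|y_{x_i}\|^2+O(1)$ and the continuity of $x\mapsto\|y_x\|^2$. Taking the supremum in (7) gives $\liminf 2(J^*-J_0)/A\ge\sigma^2\kappa(\nu)$. ∎

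### E. Proof of Theorem 3: Achievability

Fix a family $(g_c)$ as in Lemma 4. Assign each user to the cell that contains $x_j$, and let $\varrho_c$ be the sum of $\rho_j$ over cell $c$. Then $\varrho_c\to\nu(c)>0$. On $s\ge0$, subtract $\sum_{c'}\varrho_{c'}g_{c'}-1$ from every $g_c$. This change has fixed compact support and tends to zero in $C^1$. Afterwards, $\sum_c\varrho_cg_c=1$.

*Step 1: a list of requests for each cell.* We use round robin within groups, as in [8]. Divide each cell into $O(A^{2/3})$ groups, within which the periods $\tau_j$ differ by at most $A^{1/3}$. For a group $G$, put

$$\rho_G=\sum_{j\in G}\rho_j,\qquad\tau_G=\frac1{\rho_G}\sum_{j\in G}m_j.$$

Since $m_j=\rho_j\tau_j$, we have $|\tau_G-\tau_j|\le A^{1/3}$ for $j\in G$.

The members of $G$ issue requests in a fixed cyclic order. The request of $j$ is stamped $m_j/\rho_G$ after the preceding request of the group. Shift this $\tau_G$-periodic pattern by a uniform offset, independently for each group. The work of $G$ stamped in a fixed interval $(s,s']$ then differs from $\rho_G(s'-s)$ by a centered variable bounded by $m_{\max}$. The list of cell $c$ consists of its requests with positive stamps, in increasing order.

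Let $r$ be a request of user $j$ other than its first. Write the work in the list after the previous request of $j$, up to and including $r$, as $\varrho_c\tau_j+e_r$. Given the offset of the group of $j$, the other groups contribute independent centered errors. Hence

$$|e_r|\le CA^{2/3},\qquad\mathbb Ee_r^2\le CA^{2/3}. \tag{11}$$

*Step 2: the policy.* Let $Q_c(t)$ be the work delivered to cell $c$ in slots $1,\dots,t$. Put

$$S_c(t)=\sum_{s=1}^tg_c\Big(\frac{t-s}A\Big)\xi_s,\qquad Z_c(t)=\varrho_c\big(t+S_c(t)\big)-Q_c(t).$$

In slot $t+1$, serve the first unfinished request of a cell with the largest deficit $Z_c(t)$. The deficits sum to zero, so the chosen cell has a nonnegative deficit.

*Step 3: the deficits are small.* Fix $t$. Let $\Omega\ge1$ be the least number such that

$$|S_c(t-n)-S_c(t-n')|\le\Omega\,(n'-n)^{1/2}(n')^{1/20}\qquad\text{for all }c\text{ and }0\le n<n'\le t. \tag{12}$$

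Because $g_c$ has bounded variation, the coefficients of the noise variables on the left have sum of squares at most $C(n'-n)$. Azuma's inequality and a union bound show that every moment of $\Omega$ is bounded uniformly in $t$ and $M$. We write $O_\Omega(\cdot)$ for a bound that holds up to a factor $C\Omega^C$.

Let $t-n-h$ be the last time, not after $t-n$, at which $Z_c\ge0$. It exists because $Z_c(0)=0$. Cell $c$ is served at most once in the next $h$ slots. Therefore

$$Z_c(t-n)\ge\varrho_c\big(h-\Omega\sqrt h\,(n+h)^{1/20}\big)-m_{\max}\ge-O_\Omega\big((n+1)^{1/10}\big).$$

Since the deficits sum to zero, $|Z_c(t-n)|=O_\Omega((n+1)^{1/10})$ as well. Thus

$$Q_c(t)-Q_c(t-n)=\varrho_c\big(n+S_c(t)-S_c(t-n)\big)+O_\Omega\big((n+1)^{1/10}\big). \tag{13}$$

*Step 4: the inter-delivery times.* Suppose that a user of cell $c$ has no delivery in slots $t-n+1,\dots,t-1$. Then the left side of (13) is at most $CA$, so (12) gives $n=O_\Omega(A)$. In particular, the ages have moments bounded in $t$, and $J^\pi<\infty$.

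Now suppose that a slot $t\ge k_j$ completes a request $r$ of user $j$ other than its first, with inter-delivery time $I$. For $n=I$, the left side of (13) is $\varrho_c\tau_j+e_r$. By (11) and (12), we first get $I-k_j=O_\Omega(A^{2/3})$. Then (12) gives $S_c(t-I)-S_c(t-k_j)=O_\Omega(A^{2/5})$. Consequently,

$$I-k_j+\big(S_c(t)-S_c(t-k_j)\big)=e_r/\varrho_c+O_\Omega(A^{2/5}). \tag{14}$$

For $t>CA$, the term in parentheses is $Y_{j,t}$ for the kernel

$$f_{j,n}=g_c(n/A)-g_c\big((n-k_j)/A\big).$$

*Step 5: the cost.* The requests completed by slot $T$ have stamps at most $C(T+A)$. Indexed by user and rank, they belong to a deterministic set of size $C(T+A)$. By (11), the sum of their $e_r^2$ has expectation at most $C(T+A)A^{2/3}$.

Square (14), average over $t\le T$, and pass to a limit schedule as in Lemma 1. Truncation and monotone convergence give

$$\hat{\mathbb E}(D+Y_{j,0})^2\le CA^{4/5}.$$

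Together with (8), this implies $\hat{\mathbb E}D^2\le CA\log^2A$, so Lemma 5 applies to the kernel $f_{j,n}/x_j$ for large $M$. By (2) and Minkowski's inequality,

$$2(J-J_0)=\sigma^2\sum_i\frac{\rho_i\|f_i\|^2}{x_i^2}+o(A)=A\sigma^2\mathcal P(g)+o(A).$$

The last step uses Riemann sums in $n$ and the fact that the cell endpoints are $\nu$-null. By Lemma 1, $J^*\le J$. Letting $\mathcal P(g)$ decrease to $\kappa(\nu)$ gives $\limsup2(J^*-J_0)/A\le\sigma^2\kappa(\nu)$. ∎
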